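# Kernel Set-Membership Filtering with Bounded Memory and Optimal Path Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Werner, Kuh and Huang state that their two kernel set-membership filters have convergent parameter estimates, and errors that asymptotically respect the prescribed bound, whenever the membership set is non-empty. This paper shows that convergence can fail for both filters, and develops a data-selective filter with a stronger guarantee. If the dictionary has $m$ elements and the membership set lies at distance $\rho$ from the origin, the estimates travel a total distance of $O(\sqrt m\,\rho)$, which is optimal. They therefore converge, and for bounded regressors the excess errors are summable. Both conclusions survive finitely many outliers. The order $\sqrt m$ was recently attained by a rule that uses all past constraints. The filter given here keeps only polynomially many numbers in $m$, however long it runs, and consults that rule finitely often. A fully explicit version has path length $O(\sqrt{m\log 2m}\,\rho)$ and long-run cost $O(m^2\log 2m)$ per update.**

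***Index Terms*—Set-membership filtering, kernel methods, parameter convergence, convex body chasing.**

## I. Introduction

A set-membership filter changes its parameters only when the output error exceeds a prescribed bound $\gamma$. Chen *et al.* [1] combined two such filters, SM-NLMS [2] and BEACON [3], with the coherence-based dictionary of [4]. Their main result [1, Theorem 3] asserts that, if one parameter vector satisfies all the error constraints, then the estimates of K-SM-NLMS and K-BEACON converge and, for bounded regressors, $\limsup_i|e_i|\le\gamma$. The proof of convergence bounds the squared norm of a sum by the sum of the squared norms [1, (44)]. This step is invalid, and Section V gives counterexamples for both algorithms. The assertion about the errors is unaffected.

A stronger property than convergence is that the path of the estimates has finite length. This is the subject of nested convex body chasing [5], [6], which Ho *et al.* [10] applied to membership sets. In dimension $m$, measure the length relative to the distance from the starting point to the final set. Argue *et al.* [7] obtained the ratio $O(m\log m)$, and Bubeck *et al.* [8] obtained $O(\sqrt{m\log m})$. Z. Chen, Liang and Wang [9] recently reached the optimal order $\sqrt m$. These rules operate on the exact membership set, whose description grows with the data.

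In another direction, Gupta *et al.* [11] and Zhou [12] bound the cumulative loss in a cutting-plane game by $O(\sqrt m)$ times a known radius, the latter with quadratic work per round. Their results control the excess errors of a filter, but they do not bound the movement of its estimates.

This paper presents a finite-length kernel set-membership filter, K-SM-FL, with a *guided* mode and an *explicit* mode. Its main properties are:

- Optimal path length $O(\sqrt m\,\rho)$ with memory polynomial in $m$, in the guided mode.
- Path length $O(\sqrt{m\log 2m}\,\rho)$ using only elementary matrix recursions, in the explicit mode.
- No need for persistent excitation, a noise margin, or prior knowledge of $m$ or $\rho$.
- Convergence even if finitely many constraints are inconsistent with the rest.

Several ingredients are borrowed. Radius doubling is from [6], and recursion on thin directions is from [7], [8]. Revocable rank-one updates and the count of surviving updates are from [11], [12]; see also [13] and Vaidya's method [14]. The guide is the rule of [9]. What is added here is an explicit certificate of thinness, which lets the recursion discard past data, and a lifting that limits the guide to polynomially many constraints without changing the order of its movement.

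Section II fixes the setting and Section III derives the algorithm. Section IV states the main theorem. Section V gives the lower bound and the counterexamples, and Section VI concludes.

Notation: $\|\cdot\|$ is the Euclidean norm and $(t)_+=\max(t,0)$. Vectors of different lengths are compared after padding with zeros. Arithmetic is exact, and square roots have unit cost.

## II. Kernel Set-Membership Filtering

The data satisfy $y_i=f(\mathbf x_i)+v_i$, and $\kappa$ is a kernel with $\kappa(\mathbf x,\mathbf x)>0$. The regressor $\mathbf u_i\in\mathbb R^{m(i)}$ lists the kernel values between $\mathbf x_i$ and the dictionary at time $i$. The error is $e_i=y_i-\mathbf w_{i-1}^{\mathrm T}\mathbf u_i$.

As in [1], nothing changes unless $|e_i|>\gamma$ (the innovation check). In that case $\mathbf x_i$ joins the dictionary if its kernel values with all current elements are at most $\mu\ge0$ in magnitude (the coherence check). Hence $\mathbf u_i\ne\mathbf 0$ at every update. Define

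$$\mathcal C_i=\{\mathbf w:|y_i-\mathbf w^{\mathrm T}\mathbf u_i|\le\gamma\},\qquad \Omega_n=\bigcap_{i\le n}\mathcal C_i,\qquad \rho_n=\operatorname{dist}(\mathbf 0,\Omega_n).$$

These sets refer to the dictionary built by the filter being run.

With $G_i=\mathbf u_i^{\mathrm T}\mathbf P_{i-1}\mathbf u_i$, a K-BEACON update is

$$\mathbf w_i=\mathbf w_{i-1}+\frac{e_i-\gamma\operatorname{sgn}e_i}{G_i}\mathbf P_{i-1}\mathbf u_i,\qquad \mathbf P_i^{-1}=\mathbf P_{i-1}^{-1}+\frac{|e_i|-\gamma}{\gamma G_i}\mathbf u_i\mathbf u_i^{\mathrm T}.\tag{1}$$

When the dictionary grows, $\mathbf P_{i-1}$ first receives a new diagonal entry equal to one. K-SM-NLMS uses the first formula with $\mathbf P_{i-1}=\mathbf I$.

## III. The K-SM-FL Algorithm

The algorithm runs in *phases*. A phase has a working dimension $M\ge\max(2,m(i))$, a radius $R>0$, and the integer $\Lambda=\lceil AM\log M\rceil$. Here $A$ is a sufficiently large absolute constant. In particular,

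$$\Lambda\ge M+8,\qquad (17/16)^\Lambda>(1+\Lambda^{23})^M.\tag{2}$$

Let $\mathcal K\subset\mathbb R^M$ be the intersection of the ball $\{\|\mathbf w\|\le R\}$ with the constraint sets processed so far in the phase. This set is never stored. A *cut* is an affine function on $\mathbb R^M$ that is non-positive on $\mathcal K$. Non-negative combinations of cuts are cuts, and a cut remains one throughout the phase.

### A. Recursion Within a Level

A *level* consists of a center $\mathbf c$, a subspace $\mathcal T$, a radius $r$, and cuts $\beta_{\mathbf g}$ for $\mathbf g\in\mathcal T$ such that

$$\nabla\beta_{\mathbf g}=\mathbf g,\qquad \beta_{\mathbf g}(\mathbf c)\ge-r\|\mathbf g\|.\tag{3}$$

Within a level, $\nabla$ denotes the gradient projected onto $\mathcal T$. The *flat* of the level is $\mathbf c+\mathcal T$, and its step size is $s=r/\sqrt\Lambda$.

The level maintains a point $\mathbf z$, initially $\mathbf c$, and an initially empty family of cuts $\ell_j$ with multipliers $\lambda_j$ and gradients $\mathbf a_j=\nabla\ell_j$. Each cut is *active* or *retired*. Put

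$$L=\sum_j\lambda_j\ell_j,\qquad \mathbf P^{-1}=\mathbf I+\frac1{16}\sum_{j\text{ active}}\mathbf a_j\mathbf a_j^{\mathrm T},\qquad D=\frac{L(\mathbf z)}s+\frac{\|\mathbf z-\mathbf c\|^2}{2s^2}.$$

The matrix $\mathbf P$ acts on $\mathcal T$. Retired cuts keep their last multipliers and are stored only through $L$.

A cut $\ell$ with $\mathbf a=\nabla\ell$ is *admissible* if $\mathbf a^{\mathrm T}\mathbf P\mathbf a=1$, $\|\mathbf a\|\le\Lambda^{11}$ and $\ell(\mathbf z)\ge-s$. A *step* first lowers such a cut by a constant so that $\ell(\mathbf z)=-s$, and then sets

$$\mathbf z\leftarrow\mathbf z-s\mathbf P\mathbf a,\qquad \lambda_j\leftarrow\lambda_j-\tfrac1{16}\mathbf a_j^{\mathrm T}\mathbf P\mathbf a\quad(j\text{ active}).\tag{4}$$

Finally, it makes $\ell$ active with multiplier $1$ and retires every active cut whose multiplier is below $1/2$.

*Theorem 1:* After any number $N$ of steps, the following hold.

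1. Fewer than $\Lambda$ cuts are active, each step has moved $\mathbf z$ by at most $s$, and $N\le D+3\Lambda$.
2. The function $\Xi=L+\beta_{(\mathbf z-\mathbf c)/s}$ is a cut. It is constant on the flat, with value at least $s(D-\Lambda/2)$.
3. Suppose $D\le\Lambda/2$. For $\mathbf g\in\mathcal T$ and $\tau=(\mathbf g^{\mathrm T}\mathbf P\mathbf g)^{1/2}$, the function
$$\psi_{\mathbf g}=\frac\tau2\,\Xi+\frac1{16}\sum_{j\text{ active}}(\mathbf a_j^{\mathrm T}\mathbf P\mathbf g)\,\ell_j+\beta_{\mathbf P\mathbf g}\tag{5}$$
is a cut with $\nabla\psi_{\mathbf g}=\mathbf g$ and $\psi_{\mathbf g}(\mathbf z)\ge-8\Lambda s\tau$.

*Proof:* See Appendix A. ∎

### B. The Stack of Levels

A phase starts with one level, the *root*, for which $\mathbf c=\mathbf 0$, $\mathcal T=\mathbb R^M$, $r=R$ and $\beta_{\mathbf g}(\mathbf w)=\mathbf g^{\mathrm T}\mathbf w-R\|\mathbf g\|$.

Every level has a *position* $\mathbf p$, equal to $\mathbf z$ except at a guided root (Section III-C). It also has an initially empty list of orthonormal *frozen* directions $\mathbf g_k\in\mathcal T$, with span $\mathcal S$. A level is *fed* with a cut $\ell$ that is a positive constant on $\mathbf p+\mathcal S$, so that $\mathbf a=\nabla\ell$ is orthogonal to $\mathcal S$. If $\mathbf a\ne\mathbf 0$, rescale $\ell$ so that $\mathbf a^{\mathrm T}\mathbf P\mathbf a=1$. There are four cases.

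*1) Case 1: $\mathbf a=\mathbf 0$.* The level *returns* $\ell$.

*2) Case 2: $\|\mathbf a\|>\Lambda^{11}$.* The level freezes $\mathbf g_k=\mathbf a/\|\mathbf a\|$. It stores $\psi_{\mathbf g_k}$, $\psi_{-\mathbf g_k}$ and the current point $\mathbf z^{(k)}=\mathbf z$.

*3) Case 3: $\ell$ is admissible.* The level takes a step. If now $D>\Lambda/2$, it returns $\Xi$.

*4) Case 4: None of the above.* Then $\ell(\mathbf z)<-s$, which is possible only at a guided root. The cut is passed to the guide.

A returned cut is a positive constant on the flat of the returning level. That level is deleted and the cut is fed to its parent. If the root returns, then $\mathcal K$ is empty.

A level that has been fed, has not returned, and has $\mathcal S\ne\{\mathbf 0\}$ creates a fresh *child*. The child has subspace $\mathcal S$, radius $\Lambda^{-9}r$, and

$$\mathbf c'=\mathbf p+\sum_k\mathbf g_k\mathbf g_k^{\mathrm T}(\mathbf z^{(k)}-\mathbf p),\qquad \beta'_{\mathbf g}=\sum_k\Big[(\mathbf g_k^{\mathrm T}\mathbf g)_+\psi_{\mathbf g_k}+(-\mathbf g_k^{\mathrm T}\mathbf g)_+\psi_{-\mathbf g_k}\Big].\tag{6}$$

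Its flat is $\mathbf p+\mathcal S$, and $\nabla\beta'_{\mathbf g}=\mathbf g$. Since $\psi_{\pm\mathbf g_k}(\mathbf c')=\psi_{\pm\mathbf g_k}(\mathbf z^{(k)})\ge-8\Lambda^{-10}s$,

$$\beta'_{\mathbf g}(\mathbf c')\ge-8\Lambda^{-10}s\sqrt M\|\mathbf g\|\ge-\Lambda^{-9}r\|\mathbf g\|.$$

Thus the child satisfies (3). If $\mathcal S=\mathcal T$ at a non-root level, the child replaces that level. Dimensions therefore decrease strictly below the root, and the stack has at most $M+1$ levels. The *anchor* $\mathbf q$ is the position of the last level, which has no frozen directions.

A *round* processes a cut $\ell$ with unit gradient in $\mathbb R^M$ and $\ell(\mathbf q)>0$. Start at the last level. While the current level is not the root, form $\ell+\beta_{-\nabla\ell}$, which is constant on its flat. If this constant is positive, delete the level and move to its parent; otherwise stop. Feed the level reached with the cut formed at the most recently deleted level, or with $\ell$ if none was deleted.

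### C. The Guided Root

The following consequence of [9] says that extra coordinates of small range cost only a constant factor.

*Theorem 2:* There is an absolute constant $C_0$ with the following property. For $d\ge2M$, a deterministic online rule selects a point in each member of any nested sequence of non-empty compact convex subsets of

$$\{(\mathbf w,\boldsymbol\zeta)\in\mathbb R^M\times\mathbb R^{d-M}:\|\mathbf w\|\le R,\ \|\boldsymbol\zeta\|\le R/d\},$$

and the selected points form a path of length at most $C_0\sqrt M R$. The rule commutes with sign changes of coordinates.

*Proof:* See Appendix B. ∎

Take $d=M(4\Lambda+1)$ and split $\boldsymbol\zeta$ into blocks $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_{4\Lambda-1}\in\mathbb R^M$. Let $\mathbf z_k,\mathbf P_k$ be the state of the root after $k$ steps, and let $N$ be its current number of steps. Until the root returns, $N\le7\Lambda/2$ by Theorem 1. Define $\mathcal Q$ by the following constraints:

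- $\|\mathbf w\|\le R$, and $\|\boldsymbol\zeta_k\|\le R/d^2$ for all $k$;
- $\ell(\mathbf w)\le0$ for every cut passed on in Case 4;
- for $0\le k\le N$,
$$\boldsymbol\zeta_k=\frac{R}{8\Lambda s\,d^2}\,\mathbf P_k^{-1/2}(\mathbf w-\mathbf z_k).\tag{7}$$

The successive sets $\mathcal Q$ are nested and lie in the set of Theorem 2. For $\mathbf w\in\mathcal K$, the inequalities $\psi_{\mathbf g}(\mathbf w)\le0$ for all $\mathbf g$ give $\|\mathbf P_k^{-1/2}(\mathbf w-\mathbf z_k)\|\le8\Lambda s$. Every point of $\mathcal K$ therefore lifts to $\mathcal Q$, and an empty $\mathcal Q$ proves that $\mathcal K$ is empty.

The guide is *called* at the start of the phase and whenever a constraint is added. A call tests $\mathcal Q$ for emptiness and, if it is non-empty, applies the rule of Theorem 2. The answer is a function of the ordered list of constraints, so only that list is stored. With $\mathbf h$ the $\mathbf w$-component of the answer, the position of the root is

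$$\mathbf p=\Lambda^{-1/2}\mathbf z+(1-\Lambda^{-1/2})\mathbf h.\tag{8}$$

The first set $\mathcal Q$ is centrally symmetric, so initially $\mathbf p=\mathbf 0$. The purpose of (7) and (8) is to make every Case 4 cut force a definite movement of the guide, however thin $\mathcal K$ has become.

**Algorithm 1** K-SM-FL

```
Initialization: empty dictionary, w_0 = 0, M = R = 0
For i ≥ 1
  Compute e_i
  if |e_i| ≤ γ: w_i = w_{i-1}
  else
    Apply the coherence check and form C_i
    if m(i) > M: M = 2m(i)
    if dist(0, C_i) > R: R = 2 dist(0, C_i)
    if M or R changed: start a new phase
    repeat
      w_i = point of C_i nearest to the anchor q
      if w_i = q: leave the loop
      Run a round with ℓ(w) = (q − w_i)ᵀ(w − w_i)/‖q − w_i‖
      if K was proved empty: double R, start a new phase
    until the first level fed in the round was not the root
```

## IV. Convergence Analysis

Let $\Gamma(m)=\sqrt m$ in the guided mode and $\Gamma(m)=\sqrt{m\log 2m}$ in the explicit mode.

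*Theorem 3:* For every data sequence, each update of K-SM-FL terminates and $\mathbf w_i\in\mathcal C_i$. The following hold with an absolute constant $C$.

1. If $\Omega_n\ne\emptyset$, then
$$\sum_{i=1}^n\|\mathbf w_i-\mathbf w_{i-1}\|\le C\,\Gamma(m(n))\,\rho_n.\tag{9}$$
If also $\|\mathbf u_i\|^2\le u_{\max}$ for all $i$, then
$$\sum_{i=1}^n(|e_i|-\gamma)_+\le C\sqrt{u_{\max}}\,\Gamma(m(n))\,\rho_n.\tag{10}$$
2. Suppose the dictionary stays finite and one vector belongs to all but finitely many $\mathcal C_i$. Then there are finitely many phases, the path of the estimates has finite length, and $\mathbf w_i$ converges. For bounded regressors, $\sum_i(|e_i|-\gamma)_+<\infty$.
3. Let $m$ be the current dictionary size. The filter carries $O(m^3\log2m)$ numbers between samples in the explicit mode, and $m^{O(1)}$ in the guided mode. Excluding kernel evaluations, $n_u$ updates spread over $n_p$ phases take $O(n_um^2\log2m)+n_p(2m)^{O(1)}$ operations. The guided mode makes, in addition, at most $(2m)^{O(1)}$ calls to the guide per phase.

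*Proof:* See Appendix C. ∎

Under the hypothesis of [1, Theorem 3], $\rho_n\le\rho=\operatorname{dist}(\mathbf 0,\Omega_\infty)$, so (9) and (10) hold uniformly in $n$. Both conclusions stated there follow for K-SM-FL, in quantitative form. For example, the guided mode has $|e_i|\ge\gamma+\epsilon$ at most $C\sqrt{m\,u_{\max}}\,\rho/\epsilon$ times. Part 2 also weakens the hypothesis, since the samples received before the dictionary is complete need not be fitted at all.

The algorithm uses $\mathcal C_i$ only through its nearest-point map. In fixed dimension, (9) and the memory bounds therefore hold for arbitrary closed convex sets with a common point. In particular, nested convex bodies can be chased at the optimal ratio $O(\sqrt m)$ while retaining polynomially many constraints.

## V. Examples

### A. Example 1: The Order $\sqrt m$ Is Optimal

This is the coordinate construction of [5] in kernel form. Let $\kappa(x,x')=(1-|x-x'|)_+$, $x_i=i$ and $y_i=\gamma+1$ for $1\le i\le m$. Consider any filter that starts with an empty dictionary, uses the two checks of Section II, and keeps $\mathbf w_i\in\mathcal C_i$.

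Every sample enters the dictionary, $\mathbf u_i$ is the $i$th unit vector, and $e_i=\gamma+1$. Hence $\Omega_m=[1,1+2\gamma]^m$ and $\rho_m=\sqrt m$. The left sides of (9) and (10) are both at least $m=\sqrt m\,\rho_m$.

### B. Example 2: The Filters of [1] Need Not Converge

*Theorem 4:* Let $\kappa(x,x')=e^{-(x-x')^2/2}$ on $[-1,1]$ and $\mu=1/2$. Fix $\gamma>0$ and any initial scalars $w_0$ and $P_0>0$. For each of K-SM-NLMS and K-BEACON there is a data sequence with $|v_i|\le\gamma$, a two-element dictionary and $\Omega_\infty\ne\emptyset$, on which the estimates do not converge.

*Proof:* See Appendix D. ∎

A change of algorithm is thus necessary to obtain convergence under the hypothesis of [1].

## VI. Conclusion

A non-empty membership set does not make K-SM-NLMS or K-BEACON converge. It does allow a filter whose memory is independent of time to attain the optimal path length $O(\sqrt m\,\rho)$.

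The results are theoretical. The constants are large, and finite-precision behavior has not been studied. The guide evaluates exact high-dimensional expectations, and no efficient implementation of its finitely many calls is claimed. The explicit mode does not depend on [9] and loses a factor $\sqrt{\log2m}$. Removing this factor in polynomial time is left open.

## Appendix A: Proof of Theorem 1

For $\mathbf g\in\mathcal T$, the definition of $\mathbf P$ gives

$$\|\mathbf P\mathbf g\|^2+\frac1{16}\sum_{j\text{ active}}(\mathbf a_j^{\mathrm T}\mathbf P\mathbf g)^2=\mathbf g^{\mathrm T}\mathbf P\mathbf g.\tag{11}$$

Taking $\mathbf g=\mathbf a$ shows that a step moves $\mathbf z$ by at most $s$ and each multiplier by at most $1/4$. Active multipliers are at least $1/2$ before the step, so all multipliers stay positive and $L$ is a cut. The increment $\Delta L$ has gradient $\mathbf a-(\mathbf P^{-1}-\mathbf I)\mathbf P\mathbf a=\mathbf P\mathbf a$. By induction,

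$$\mathbf z=\mathbf c-s\nabla L.\tag{12}$$

The number $n$ of active cuts is bounded as in [11], [12]. Starting from $\mathbf I$, add their terms $\mathbf a_j\mathbf a_j^{\mathrm T}/16$ in order of creation. The matrix preceding the $j$th addition is dominated by the matrix $\mathbf P^{-1}$ used when that cut was created. Each addition therefore multiplies the determinant by at least $17/16$. All eigenvalues are at most $1+n\Lambda^{22}$, so $n=\Lambda$ contradicts (2). As $n$ grows by at most one per step, $n<\Lambda$ always.

If a step moves $\mathbf z$ to $\mathbf z'$, then (12) gives

$$\Delta D=\frac{\Delta L(\mathbf z')}s+\frac{\|\mathbf P\mathbf a\|^2}2=\frac1s\,\Delta L\Big(\frac{\mathbf z+\mathbf z'}2\Big).$$

Put $t_j=16\lambda_j-18$. An active cut has $\ell_j(\mathbf z)=st_j$: both sides equal $-2s$ after its own step, and (4) preserves the equality. In $\Delta D$, the new cut thus contributes $-3/2$, and an older active cut contributes $\Delta(t_j^2)/32$. Summing,

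$$D=\sum_j\Big(\frac{t_j^2}{32}-\frac{13}8\Big).\tag{13}$$

A retired cut has $t_j<-10$ and contributes more than $1$. An active cut contributes more than $-2$. Hence $D\ge N-3n\ge-2\Lambda$, which proves part 1.

By (12), $\nabla\Xi=\mathbf 0$. With $t=\|\mathbf z-\mathbf c\|$,

$$\Xi(\mathbf c)\ge sD+\frac{t^2}{2s}-\frac{rt}s\ge sD-\frac{r^2}{2s}=s(D-\Lambda/2).$$

This proves part 2.

By (11), $|\mathbf a_j^{\mathrm T}\mathbf P\mathbf g|/16\le\tau/4\le\tau\lambda_j/2$ for active $j$. So (5) is a non-negative combination of cuts. Its gradient is $(\mathbf P^{-1}-\mathbf I)\mathbf P\mathbf g+\mathbf P\mathbf g=\mathbf g$. When $D\le\Lambda/2$, its three terms at $\mathbf z$ are bounded as follows.

- Since $D\ge-2\Lambda$, the first is at least $-\frac54\Lambda s\tau$.
- From $|t_j|\le t_j^2/32+8$ and (13), $\sum_{j\text{ active}}|t_j|\le D+10n\le11\Lambda$. The second is therefore at least $-\frac{11}4\Lambda s\tau$.
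- Since $\|\mathbf P\mathbf g\|\le\tau$, $t\le\frac72\Lambda s$ and $r\le\frac12\Lambda s$, the third is at least $-4\Lambda s\tau$.

These add up to $-8\Lambda s\tau$. ∎

## Appendix B: Proof of Theorem 2

The result used from [9] is the following. Let $J=\lceil6\log_2d\rceil$, $a_j=2^j$ and $b_j=2^{j/12}$. Let $\mathbf Z\in\mathbb R^d$ have independent coordinates with density $e^{-|t|}/2$. For a non-empty compact convex set $\mathcal Q$, define

$$F_J^{\mathcal Q}(\boldsymbol\theta)=\mathbb E\max_{\boldsymbol\xi\in\mathcal Q}\Big\{(\boldsymbol\theta+b_J\mathbf Z)^{\mathrm T}\boldsymbol\xi-\frac{a_J}2\|\boldsymbol\xi\|^2\Big\},$$

$$F_j^{\mathcal Q}(\boldsymbol\theta)=\max_{\mathbf v\in\mathbb R^d}\Big\{\mathbb EF_{j+1}^{\mathcal Q}(\boldsymbol\theta+a_j\mathbf v+b_j\mathbf Z)-\frac{a_j}2\|\mathbf v\|^2\Big\},\qquad 0\le j<J.$$

For nested sets $\mathcal Q_1\supseteq\dots\supseteq\mathcal Q_T$ of this kind in the ball of radius $\sqrt d$, the deterministic online rule [9, Algorithm 1] selects $\boldsymbol\xi_t\in\mathcal Q_t$ with

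$$\sum_{t=2}^T\|\boldsymbol\xi_t-\boldsymbol\xi_{t-1}\|\le C'\big(F_0^{\mathcal Q_1}(\mathbf 0)-F_0^{\mathcal Q_T}(\mathbf 0)\big),\tag{14}$$

where $C'$ is absolute [9, Lemma 4.4 and proof of Lemma 4.1]. Moreover, $F_0^{\mathcal Q}(\mathbf 0)\ge-\|\boldsymbol\xi\|^2/2$ for every $\boldsymbol\xi\in\mathcal Q$ [9, proof of Lemma 4.3]. The rule starts at the origin and is built from averages, Euclidean projections, distance tests and copies of $\mathbf Z$. It therefore commutes with sign changes of coordinates.

Rescale so that $R=\sqrt M$. The sets in Theorem 2 then lie in the ball of radius $\sqrt{2M}\le\sqrt d$, and $F_0^{\mathcal Q_T}(\mathbf 0)\ge-M$. For the upper bound, let $\phi_j(\boldsymbol\theta)$ be the maximum of $\boldsymbol\theta^{\mathrm T}\boldsymbol\xi-a_j\|\boldsymbol\xi\|^2/2$ over the cylinder $\{\|\boldsymbol\zeta\|\le\sqrt M/d\}$. Exchanging two maxima gives

$$\max_{\mathbf v}\{\phi_{j+1}(\boldsymbol\theta+a_j\mathbf v)-a_j\|\mathbf v\|^2/2\}=\phi_j(\boldsymbol\theta).$$

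Write $\boldsymbol\theta=(\boldsymbol\theta',\boldsymbol\theta'')$ with $\boldsymbol\theta'\in\mathbb R^M$. Then $\phi_j$ is $\|\boldsymbol\theta'\|^2/(2a_j)$ plus a $(\sqrt M/d)$-Lipschitz function of $\boldsymbol\theta''$. The coordinates of $\mathbf Z$ have mean zero and variance $2$, so for $b>0$

$$\mathbb E\phi_j(\boldsymbol\theta+b\mathbf Z)\le\phi_j(\boldsymbol\theta)+Mb^2/a_j+b\sqrt{2M/d}.$$

Backward induction on $j$ and $\phi_0(\mathbf 0)=0$ now yield

$$F_0^{\mathcal Q_1}(\mathbf 0)\le M\sum_{j=0}^J2^{-5j/6}+\sqrt{2M/d}\,\sum_{j=0}^Jb_j=O(M),$$

because $\sum_jb_j=O(\sqrt d)$. By (14) the length is $O(M)$, which is $O(\sqrt M R)$ in the original scale. ∎

## Appendix C: Proof of Theorem 3

*Number of feeds.* Fix a phase; no feasibility is assumed. By Theorem 1, a level takes at most $4\Lambda$ steps. It freezes at most $M$ directions and meets Case 1 at most once. Cases 1–3 thus account for at most $6\Lambda$ feeds per level.

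In Case 4, $\ell(\mathbf p)>0$ and $\ell(\mathbf z)<-s$, so (8) gives $\ell(\mathbf h)>s/\sqrt\Lambda$. Unless the phase ends, the next answer $\mathbf h'$ satisfies $\ell(\mathbf h')\le0$. Since $\mathbf a^{\mathrm T}\mathbf P\mathbf a=1$, the Cauchy–Schwarz inequality gives

$$\|\mathbf P^{-1/2}(\mathbf h-\mathbf h')\|\ge s/\sqrt\Lambda.$$

Both answers satisfy (7) with $k=N$. As $d\le5\Lambda^2$, the block $\boldsymbol\zeta_N$ moves by at least

$$\frac{R}{8\Lambda^{3/2}d^2}\ge\frac{R}{200\Lambda^{11/2}}.$$

By Theorem 2, Case 4 occurs at most $200C_0\Lambda^6+1$ times. In either mode, the root is therefore fed at most $C_1\Lambda^6$ times, where $C_1$ is absolute and independent of $A$.

*Well-posedness.* Every round of an update, except possibly the last, feeds the root. A phase begun during update $i$ cannot end during that update, because $R\ge\operatorname{dist}(\mathbf 0,\mathcal C_i)$ makes its set $\mathcal K$ non-empty. Hence the update terminates, with $\mathbf w_i\in\mathcal C_i$.

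By induction, all points and cut gradients used vanish in the coordinates beyond $m(i)$. For $\mathbf h$, this holds because changing the sign of such a coordinate in $\mathbf w$ and in every block $\boldsymbol\zeta_k$ preserves all the sets presented to the guide. Thus $\mathbf w_i\in\mathbb R^{m(i)}$.

*Movement below the root.* At a non-root level, $\|\mathbf z-\mathbf c\|\le4\sqrt\Lambda r$ at all times. By (6), $\mathbf c'-\mathbf c$ is a sum of at most $M+1$ orthogonal vectors, each of norm at most $4\sqrt\Lambda r$. So $\|\mathbf c'-\mathbf c\|\le4\Lambda r$. Radii decrease geometrically, so any anchor produced by this level, its replacements or their descendants lies within $8\Lambda r$ of $\mathbf c$.

A round whose last fed level is a non-root level of radius $r$ therefore moves the anchor by at most $16\Lambda r$.

Next consider the anchor $\mathbf q$ from which the final value of $\mathbf w_i$ is computed. Either $\mathbf w_i=\mathbf q$, or the ensuing round first feeds a non-root level. At that level $\ell(\mathbf c)+\beta_{-\nabla\ell}(\mathbf c)\le0$, so $\ell(\mathbf c)\le r$ by (3). Hence

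$$\|\mathbf w_i-\mathbf q\|=\ell(\mathbf q)\le9\Lambda r.$$

This distance enters the path length of the estimates at most twice. Charging $34\Lambda r$ to every non-root feed covers both contributions.

Each feed creates at most one level. Levels of radius $\Lambda^{-9j}R$ thus receive at most $C_1\Lambda^6(6\Lambda)^j$ feeds in the phase. The total charge is at most

$$34C_1\Lambda^7R\sum_{j\ge1}(6\Lambda^{-8})^j\le408C_1R/\Lambda\le R$$

when $A$ is large enough.

*Movement at the root.* Define $\mathbf c'$ for the root by (6), even if nothing is frozen. The anchor is within $8\Lambda^{-8}R$ of $\mathbf c'$. In Cases 3 and 4, $\mathbf c'$ moves by at most $\|\Delta\mathbf p\|$.

In Case 2 it moves by $|\mathbf g_k^{\mathrm T}(\mathbf z-\mathbf p)|$. This is zero in the explicit mode. In the guided mode it is at most $8\Lambda^{-10}s\le\Lambda^{-8}R$, because $\|\mathbf P^{-1/2}(\mathbf h-\mathbf z)\|\le8\Lambda s$ by the definition of $\mathcal Q$.

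So a round that feeds the root without ending the phase moves the anchor by at most $\|\Delta\mathbf p\|+17\Lambda^{-8}R$. The second terms sum to at most $R$ for large $A$. For the first terms, Theorems 1 and 2 and (8) give

$$\sum\|\Delta\mathbf p\|\le\begin{cases}4\sqrt\Lambda\,R&\text{in the explicit mode,}\\ 4R+C_0\sqrt M\,R&\text{in the guided mode.}\end{cases}$$

Resetting the anchor to the origin at the end of the phase at most doubles its path length. Each phase therefore contributes $O(\Gamma(M)R)$ to the path length of the estimates.

*Part 1.* Up to time $n$, $M\le2m(n)$ and $\operatorname{dist}(\mathbf 0,\mathcal C_i)\le\rho_n$. Also, $\mathcal K$ can be empty only if $R<\rho_n$. Hence $R\le2\rho_n$ in every phase. A new phase at least doubles $M$ or $R$, so it multiplies $\Gamma(M)R$ by at least $\sqrt2$. Summing the geometric series proves (9). Since $\mathbf w_i\in\mathcal C_i$,

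$$(|e_i|-\gamma)_+\le\|\mathbf u_i\|\,\|\mathbf w_i-\mathbf w_{i-1}\|,\tag{15}$$

which gives (10).

*Part 2.* Let $\hat{\mathbf w}\in\mathcal C_i$ for all $i\ge i_0$. The value of $M$ changes finitely often. If there were infinitely many phases, one would start after $i_0$ with the final value of $M$ and with $R\ge\|\hat{\mathbf w}\|$. That phase could never end, since $\hat{\mathbf w}\in\mathcal K$ and $\operatorname{dist}(\mathbf 0,\mathcal C_i)\le R$ throughout. So there are finitely many phases, each of finite path length. Convergence follows, and (15) gives summability.

*Part 3.* Each of the at most $M+1$ levels stores $O(\Lambda)$ vectors and cuts and one matrix, for a total of $O(M^2\Lambda)$ numbers. The guide adds $O(\Lambda^6)$ cuts and $O(\Lambda)$ pairs $(\mathbf z_k,\mathbf P_k)$. It is called $O(\Lambda^6)$ times per phase.

Inspecting, feeding or creating a level takes $O(M\Lambda)$ operations, apart from retirements. Each retirement is an $O(M^2)$ rank-one update of $\mathbf P$, charged to the step that created the cut. A round creates at most one level, and all but at most one of the levels it visits are deleted. The amortized cost of a round is therefore $O(M\Lambda)$. Finally, there is at most one round per update besides the $O(\Lambda^6)$ rounds per phase that feed the root. ∎

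## Appendix D: Proof of Theorem 4

The construction uses slowly rotating projections, a familiar device (see, e.g., [15]). For K-BEACON, the growth of the metric must also be controlled.

Let $x_1=-1$, which initializes the dictionary in [1] with $\mathbf w_1=w_0$, and let $x_2=1$. Put

$$\mathbf u(x)=(\kappa(x,-1),\kappa(x,1))^{\mathrm T},\qquad\hat{\mathbf w}=(w_0-1,0)^{\mathrm T},\qquad f=\hat{\mathbf w}^{\mathrm T}\mathbf u,\qquad\boldsymbol\epsilon_i=\mathbf w_i-\hat{\mathbf w}.$$

Take $v_1=0$ and $v_i=-\gamma\operatorname{sgn}(\boldsymbol\epsilon_{i-1}^{\mathrm T}\mathbf u(x_i))$ for $i\ge2$. The second sample causes an update and enters the dictionary, since $e^{-2}\le\mu$. No later sample enters, since $e^{-1/2}>\mu$. Thus $\hat{\mathbf w}\in\Omega_\infty$.

Now $|e_i|=\gamma+|\boldsymbol\epsilon_{i-1}^{\mathrm T}\mathbf u_i|$, and (1) projects $\boldsymbol\epsilon_{i-1}$ onto $\mathbf u_i^\perp$ in the metric $\mathbf P_{i-1}^{-1}$. Also $\boldsymbol\epsilon_2\ne\mathbf 0$, because $\boldsymbol\epsilon_1=(1,0)^{\mathrm T}$ is not parallel to the update direction $(P_0e^{-2},1)^{\mathrm T}$.

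Use the orthonormal basis $(-1,1)/\sqrt2$, $(1,1)/\sqrt2$, and parametrize the input by $t=\tanh x$. Then $\mathbf u=\varphi(t)(t,1)^{\mathrm T}$, with $\varphi$ between two positive constants. After an update at $t$, $\boldsymbol\epsilon=\alpha(1,-t)^{\mathrm T}$ for a scalar $\alpha$. Define

$$Q(t)=(1,-t)\,\mathbf P^{-1}(1,-t)^{\mathrm T},\qquad V=\boldsymbol\epsilon^{\mathrm T}\mathbf P^{-1}\boldsymbol\epsilon=\alpha^2Q(t).$$

Let $T$ be the leading coefficient of $Q$ and $\omega=\min Q$, so that $\det\mathbf P^{-1}=\omega T$.

For the next input $t'=t+\Delta$, one has $\boldsymbol\epsilon^{\mathrm T}\mathbf u=\varphi\alpha\Delta$ and $G=\varphi^2Q(t')/(\omega T)$, where $\varphi=\varphi(t')$. The change of metric does not affect $V$, since the new error vector is orthogonal to $\mathbf u$. For both algorithms, with primes marking new values,

$$V\ge V'=V-\frac{\alpha^2\Delta^2\omega T}{Q(t')}\ge V\Big(1-\frac{T\Delta^2}\omega\Big).\tag{16}$$

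For K-SM-NLMS, $Q$ never changes. For K-BEACON,

$$Q'(\cdot)=Q(\cdot)+(T'-T)(\cdot-t')^2,\qquad \frac{T'}T=1+\frac{\varphi|\alpha|\omega}{\gamma Q(t')}|\Delta|.\tag{17}$$

Since $V$ does not increase and $\omega$ does not decrease, $\alpha^2\le V/\omega$ is bounded. So $T'/T\le1+B|\Delta|$ for a constant $B$. Along an input path of total variation $l$, $T$ grows by a factor of at most $e^{Bl}$. By (16), any such path can be traversed with arbitrarily small relative loss of $V$, by taking small enough increments.

Move in this way to $t=0$, and denote the resulting values by $V_*>0$ and $Q_*=Q(0)$.

*K-SM-NLMS.* Sweep forever between $t=0$ and $t=1/2$, with losses so small that $\|\boldsymbol\epsilon\|^2=V\ge V_*/2$ throughout. The error vector visits two distinct lines through the origin infinitely often and stays away from the origin. It does not converge.

*K-BEACON.* Proceed in stages $k=1,2,\dots$, each starting and ending at $t=0$. Stage $k$ will reduce $V$ by at most $2^{-k-1}V_*$ and increase $Q(0)$ by at most $2^{-k}Q_*$. Thus $V\ge V_*/2$ and $Q(0)\le2Q_*$ always. A stage has two parts.

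First, alternate between $0$ and $h=l/(2n)$ for $2n$ samples, where $l$ is fixed and $n$ is large. The loss of $V$ tends to zero as $n\to\infty$. So does the increase of $Q(0)$, which by (17) is at most $h^2e^{Bl}$ times the initial value of $T$. For large $n$, $Q(h)\le3Q_*$ throughout, because $\sqrt{Q(h)}\le\sqrt{Q(0)}+h\sqrt T$. Hence $\alpha^2\ge V_*/(6Q_*)$, and (17) gives $T'/T\ge1+ch$ with $c>0$ independent of $k$, $l$ and $n$. This part multiplies $T$ by at least $1+cl$. Choosing $l$ and then $n$ makes $T$ as large as desired, using at most half of each allowance.

Second, with this value of $T$, let $t_*=\pm4\sqrt{Q_*/T}$. Choose the sign that makes the linear term of $Q(t_*)$ non-negative, so that $Q(t_*)\ge16Q_*$ now and later. Move to $t_*$ and back to $0$ in small increments. By (17), $Q(0)$ increases by at most

$$t_*^2T(e^{2B|t_*|}-1)=16Q_*(e^{2B|t_*|}-1).$$

For large $T$, $t_*$ is a valid input and this increase fits the remaining allowance. Small increments control the loss of $V$.

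In every stage, $\alpha^2\le V_*/(16Q_*)$ at $t_*$, whereas $\alpha^2\ge V_*/(4Q_*)$ at $0$. Since $\alpha$ is a fixed coordinate of $\mathbf w_i-\hat{\mathbf w}$, the estimates do not converge. ∎

## References

[1] K. Chen, S. Werner, A. Kuh, and Y.-F. Huang, "Nonlinear adaptive filtering with kernel set-membership approach," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Process. Lett.*, vol. 5, no. 5, pp. 111–114, 1998.

[3] S. Nagaraj, S. Gollamudi, S. Kapoor, and Y.-F. Huang, "BEACON: An adaptive set-membership filtering technique with sparse updates," *IEEE Trans. Signal Process.*, vol. 47, no. 11, pp. 2928–2941, 1999.

[4] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1058–1067, 2009.

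[5] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, no. 3, pp. 293–321, 1993.

[6] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh, "Nested convex bodies are chaseable," in *Proc. SODA*, 2018.

[7] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," in *Proc. SODA*, 2019.

[8] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[9] Z. Chen, Y. Liang, and X. Wang, "Chasing nested convex bodies optimally," arXiv:2612.21049, 2026.

[10] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[11] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and efficient online inverse optimization," arXiv:2610.08735, 2026.

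[12] Z. Zhou, "Online inverse linear optimization with optimal regret rates and quadratic overhead per round," arXiv:2612.23967, 2026.

[13] S. Sakaue, "Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization," arXiv:2611.27572, 2026.

[14] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, vol. 73, pp. 291–341, 1996.

[15] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, 2014.
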